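# Local Network Motifs in Random Graphs with Prescribed Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network motifs are usually assessed against random graphs with the degrees of the observed network, whereas the analytic $p$-values available for local motifs require independent edges. We remove that restriction. Take any model with independent edges, directed or not, and condition it on any feasible degree sequence. We prove that the order of a theme, that is the number of vertices extending a given subpattern to the full pattern, has Poisson-type tails around its exact mean. We also prove that its $Z$-score is asymptotically normal if and only if its variance diverges, with the optimal rate and with control of the relative error on small $p$-values. All constants depend only on the size of the pattern. Both results follow from a structure theorem: two independent samples differ by alternating circuits which carry independent fair signs and pass at most twice through any vertex.

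## 1. Introduction

A small pattern is called a *network motif* when it occurs in a network much more often than chance would explain (Milo et al., 2002). In biological networks these occurrences tend to pile up in a few places (Dobrin et al., 2004), where they form the *themes* of Zhang et al. (2005). Two regulators acting on the same dozens of genes are the simplest example. Birmelé (2010) turned this observation into a test. He fixes an occurrence of a subpattern, counts the vertices that extend it to the full pattern, and bounds the tail of that count by a Poisson-type expression.

His bound holds in a block model, whose edges are independent. The standard null model, called stub-rewiring, is instead the uniform distribution on the graphs with the observed degrees. Each choice has a drawback. A block model misjudges hubs, which leads Birmelé to rerun his procedure under a second model. Stub-rewiring ignores group structure (Artzy-Randrup et al., 2004). Moreover, its $p$-values come either from simulation, which cannot go below the inverse of the number of simulated graphs, or from a $Z$-score whose normality is assumed. The natural remedy is to condition the block model on the degrees. The edges then become dependent, sometimes strongly so.

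Precise results on such conditioned graphs mostly concern the uniform model and restrict the degrees. Common neighbourhoods and edge counts are known to concentrate in regular and nearly regular graphs (Krivelevich et al., 2001; Cook, 2017; Cook, Goldstein and Johnson, 2018; Tikhomirov and Youssef, 2019). Subgraph probabilities are known for dense, sufficiently homogeneous sequences (McKay, 2011; Barvinok and Hartigan, 2013), and when the largest degrees carry a small share of the edges (Gao and Ohapkin, 2023). Central limit theorems for local counts hold in the sparse configuration model (Barbour and Röllin, 2019). Mehrdad (2026) treats very general sequences, but in the cut norm, which does not see a single theme. In bipartite models, stable polynomials describe *linear* statistics of the edges at one vertex (Borcea, Brändén and Liggett, 2009) or at a few vertices (Alimohammadi et al., 2021). To our knowledge, neither a tail bound nor a limit theorem was available for themes under arbitrary degrees and edge probabilities.

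The main contribution of this paper is to obtain both, with no assumption on the degrees, the edge probabilities or the size of the network. It has four parts:

- **An exchange theorem** (Theorem 2.1). The difference between two independent samples splits into alternating circuits which can be switched independently, and each circuit uses at most four edges at any vertex.
- **Poisson-type tails** (Theorems 2.2 and 2.3). Birmelé's exponential bounds survive the conditioning, with the exponent divided by a constant that depends only on the pattern.
- **Validity of the $Z$-score** (Theorem 2.4). The cumulants of a theme order are bounded in terms of its true variance $\sigma^2$. The normal approximation therefore has error $O(1/\sigma)$, and it gives $p$-values with relative error $o(1)$ for scores up to $o(\sigma^{1/3})$.
- **A test based on a few rewirings** (Proposition 2.1). It returns valid $p$-values that are exponentially small in the theme order, even when the mean is unknown.

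Section 2 defines the model and presents these results. Section 3 examines their tightness and Section 4 gives two examples. The proofs of Theorems 2.1 and 2.4 are in Appendices A and B.

## 2. Methods

### 2.1. Local network motifs

The network $G$ has $n$ vertices. It is either directed, with loops and opposite edges allowed, or undirected and without loops. In the directed case we split each vertex $u$ into two *nodes* $u^{\rm out}$ and $u^{\rm in}$, and regard the edge $u\to v$ as joining $u^{\rm out}$ to $v^{\rm in}$. Directed graphs thus become bipartite graphs. In the undirected case the nodes are the vertices.

Let $\mathbf m$ be a pattern on $k$ vertices, and let $\mathbf m'$ be the subpattern obtained by deleting a vertex $a$. A *position* $U$ is a copy of $\mathbf m'$ drawn on $k-1$ vertices of the network. It *occurs*, written $G[U]\sim\mathbf m'$, if $G$ induces exactly that graph on those vertices. For $v$ outside $U$, let $I_U^v$ indicate that the edges of $G$ between $v$ and $U$ complete this copy to a copy of $\mathbf m$, with $v$ in the role of $a$. The *order of the theme* at $U$ is
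$$N_U=\sum_{v\notin U}I_U^v .$$
A loop at $v$ is ignored. It can be taken into account by conditioning on all loops and restricting the sum.

Our results apply to a wider class of statistics. We call $F=\sum_v f_v$ an **$r$-local statistic** if:

- each $f_v$ takes values in $[0,1]$ and depends only on a set $J_v$ of at most $r$ possible edges;
- the sets $J_v$ are disjoint;
- some set of at most $r$ nodes, called the *ports*, meets every edge of every $J_v$.

Thus $N_U$ is $r$-local, with $r=2(k-1)$ in the directed case and $r=k-1$ in the undirected case.

We call $F$ *simple* if each $J_v$ consists of one edge from each port to a node that is not a port, and $f_v$ indicates that these edges have prescribed states, present or absent, which depend only on the port. For example, the number of common targets of two regulators is simple with $r=2$.

### 2.2. The random graph model

Draw each possible edge $e$ independently with probability $p_e\in[0,1]$. Then condition on the degrees of all nodes taking prescribed values, an event assumed to have positive probability. Edges with $p_e\in\{0,1\}$ are deterministic, so we remove them and adjust the degrees. What remains is a *host* graph $H$ and the law
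$$\mu(G)\ \propto\ \prod_{e\in G}\frac{p_e}{1-p_e}\tag{2.1}$$
on the subgraphs of $H$ with the prescribed degrees. We call any such law a *degree-constrained model*.

Constant $p_e$ gives stub-rewiring. If $p_e$ depends on the classes of the ends of $e$, we obtain a block model conditioned on its degrees. The law (2.1) is unchanged when the odds of each edge $xy$ are multiplied by $\beta_x\beta_y$. Tests based on it are therefore valid whatever the individual propensities $\beta_x$ of the nodes.

Conditioning on the states of some edges gives another degree-constrained model. In particular, this holds for the event $G[U]\sim\mathbf m'$.

### 2.3. Exchanging edges between two samples

A *circuit* is a nonempty edge set $C=C^+\cup C^-$, split into two disjoint halves which have the same degree at every node. This common degree must be at most $2$, and at most $1$ if $H$ is bipartite. Replacing one half by the other preserves all degrees.

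**Theorem 2.1.** *For every degree-constrained model $\mu$, there is a random family $\mathcal D=(I;C_1,\dots,C_m)$ of disjoint edge sets, in which the $C_i$ are circuits, with the following property. If, given $\mathcal D$, the signs $\varepsilon_1,\dots,\varepsilon_m$ are independent and uniform, then*
$$G=I\cup\bigcup_i C_i^{\varepsilon_i}\qquad\text{and}\qquad G'=I\cup\bigcup_i C_i^{-\varepsilon_i}$$
*are independent and both have law $\mu$.*

For perfect matchings this is the classical decomposition of a symmetric difference into cycles. For general degrees, pairing the edges at random at each node gives closed trails with independent signs (see Kannan, Tetali and Vempala, 1999; McQuillan, 2013). However, such a trail may return to a node many times. The point of Theorem 2.1 is to have independence and a bounded number of visits together.

For an edge set $J$, let $G^J$ be obtained from $G$ by reversing the signs of all circuits that meet $J$.

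**Lemma 2.1.** *The graph $G^J$ has law $\mu$ and is independent of $G\cap J$. It differs from $G$ on at most $|J|$ circuits.*

*Proof.* The set of reversed signs is determined by $\mathcal D$, so the pair $(G^J,G'^J)$ has the same law as $(G,G')$. Moreover $G'^J\cap J=G\cap J$. The last claim holds because the circuits are disjoint. ∎

Conditioning on $j$ edges thus changes every neighbourhood by at most $4j$ edges, under a suitable coupling. This is an analogue of the stochastic covering property of Pemantle and Peres (2014).

From now on, put $\ell=2r$ in the directed case and $\ell=4r$ in the undirected case. A circuit has at most $\ell$ edges at the ports of an $r$-local statistic. Hence **each circuit meets at most $\ell$ of the sets $J_v$**.

### 2.4. Local over-representation

Let $F$ be $r$-local with mean $\lambda$. Define
$$c=1+r(\ell/2-1)\quad\text{if $F$ is simple},\qquad c=1+r(\ell-1)\quad\text{otherwise}.$$
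We claim that, whenever $f_v(G)>0$,
$$F(G)\le F(G^{J_v})+c.\tag{2.2}$$
Indeed, at most $r$ circuits are reversed, and each meets $J_v$ and at most $\ell-1$ other sets $J_{v'}$. This proves (2.2) in general.

Now let $F$ be simple. At each port, exactly half of the edges of a circuit belong to $G$. A circuit therefore contains at most $\ell/2$ edges of $\bigcup_{v'}J_{v'}$ whose state in $G$ is the prescribed one. Only the reversal of such an edge can turn a term from $1$ to $0$. When $f_v(G)=1$, each reversed circuit has one of these edges in $J_v$. At most $1+r(\ell/2-1)$ terms are lost, which proves the claim.

We conclude by the bounded size-bias argument of Ghosh and Goldstein (2011) and Arratia and Baxendale (2015). Put $M(\theta)=\mathbb E e^{\theta F}$. For $\theta\ge0$, Lemma 2.1 and (2.2) give
$$M'(\theta)=\sum_v\mathbb E\big[f_v(G)e^{\theta F(G)}\big]\le e^{c\theta}\sum_v\mathbb E\big[f_v(G)e^{\theta F(G^{J_v})}\big]=\lambda e^{c\theta}M(\theta).$$
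For $\theta\le0$ the inequality is reversed. Integrating from $0$ yields
$$\log M(\theta)\le\frac{\lambda}{c}\,(e^{c\theta}-1)\qquad\text{for all }\theta\in\mathbb R.\tag{2.3}$$
Write $\varphi(x,y)=x\log(x/y)-x+y$. Markov's inequality with $e^{c\theta}=x/\lambda$, and a limit when $x=0$, proves the following.

**Theorem 2.2.** *In every degree-constrained model, an $r$-local statistic $F$ with mean $\lambda>0$ satisfies*
$$\mathbb P(F\ge x)\le e^{-\varphi(x,\lambda)/c}\quad(x\ge\lambda),\qquad \mathbb P(F\le x)\le e^{-\varphi(x,\lambda)/c}\quad(0\le x\le\lambda).$$
*In particular, if $\lambda_U=\mathbb E(N_U\mid G[U]\sim\mathbf m')>0$, then for all $t>0$,*
$$\mathbb P\big(N_U\ge(1+t)\lambda_U\ \big|\ G[U]\sim\mathbf m'\big)\le\exp\Big(-\frac{\lambda_U}{c}\big((1+t)\log(1+t)-t\big)\Big).$$

With independent edges, the last inequality holds with $c=1$ and is the basis of Birmelé's test. For the common targets of two regulators we obtain $c=3$, whatever the degrees.

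### 2.5. A global statistic

Let $g_U=\varphi(N_U,\lambda_U)/c$ if $U$ occurs and $N_U>\lambda_U$, and let $g_U=0$ otherwise. By Theorem 2.2, $\mathbb P(g_U\ge t)\le\mathbb P(G[U]\sim\mathbf m')\,e^{-t}$ for $t>0$. Summing over positions gives a test for over-representation anywhere in the network.

**Theorem 2.3.** *Let $N(\mathbf m')$ be the number of occurring positions. In every degree-constrained model and for all $t>0$,*
$$\mathbb P\big(\max_U g_U\ge t\big)\le\mathbb E N(\mathbf m')\,e^{-t}.$$

### 2.6. The $Z$-score

The variance of a theme order can be much smaller than its mean, because the degree constraints may almost determine it. The next theorem needs no assumption to exclude this. We write $\Phi$ for the standard normal distribution function.

**Theorem 2.4.** *In a degree-constrained model, let $F$ be an $r$-local statistic with mean $\lambda$ and variance $\sigma^2>0$. Put $K=200\cdot16^r\ell^5$. The cumulants of $F$ satisfy*
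$$|\kappa_j|\le j!\,K^{j-2}\sigma^2\qquad(j\ge3).\tag{2.4}$$
*Consequently there is an absolute constant $C_0$ such that $Z=(F-\lambda)/\sigma$ satisfies*
$$\sup_x|\mathbb P(Z\le x)-\Phi(x)|\le\frac{C_0K}{\sigma}.\tag{2.5}$$
*If moreover $\sigma\ge C_0K$, then for $0\le x\le\sigma/(C_0K)$,*
$$\Big|\log\frac{\mathbb P(Z\ge x)}{1-\Phi(x)}\Big|\le\frac{C_0K(1+x^3)}{\sigma}.\tag{2.6}$$

The theorem applies to $N_U$, with or without conditioning on the occurrence of $U$. A correction for testing all positions requires scores of order $\sqrt{\log n}$. By (2.6), the Gaussian $p$-value then has relative error $o(1)$ as soon as $\sigma^2/(\log n)^3\to\infty$.

### 2.7. Algorithmic issues

In general $\lambda$ has no closed form. Any upper bound on it may be used in the upper tail of Theorem 2.2. Alternatively, a few simulated graphs can replace it.

Let $F^*$ be the sum of the values of $F$ on $s$ independent draws from $\mu$, independent of $G$. Put $\hat\lambda=(F+F^*)/(s+1)$ and
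$$L=\varphi(F,\hat\lambda)+\varphi(F^*,s\hat\lambda)\quad\text{if } sF>F^*,\qquad L=0\quad\text{otherwise}.$$

**Proposition 2.1.** *For every $s\ge1$ and $t>0$, we have $\mathbb P(L\ge ct)\le(1+t)e^{-t}$.*

*Proof.* We may assume $\lambda>0$. Let $X=\varphi(F,\lambda)\mathbf 1_{\{F>\lambda\}}$ and $Y=\varphi(F^*,s\lambda)\mathbf 1_{\{F^*<s\lambda\}}$. The variable $F^*$ satisfies (2.3) with $s\lambda$ in place of $\lambda$. Hence $X/c$ and $Y/c$ are independent, and each is stochastically dominated by a standard exponential variable. It suffices to show that $L\le X+Y$.

Suppose that $sF>F^*$. Then $L$ is the minimum over $y$ of $\varphi(F,y)+\varphi(F^*,sy)$. If $F^*/s\le\lambda\le F$, take $y=\lambda$. If $\lambda<F^*/s$, then $X\ge\varphi(F,F^*/s)\ge L$. If $\lambda>F$, then $Y\ge\varphi(F^*,sF)\ge L$. ∎

If $N_U$ is evaluated whether or not $U$ occurs, the same $s$ graphs serve for all positions. A Bonferroni correction over the positions then gives a global test.

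## 3. Lower bound

Inequality (2.6) already bounds the tail from below in the moderate range. We now show that three features of our results cannot be removed.

**Proposition 3.1.** *Let $F$ be integer-valued with variance $\sigma^2>0$. The left-hand side of (2.5) is at least $3/(32\sigma+8)$. Hence, for a fixed pattern and any sequence of degree-constrained models and positions, the standardized theme order is asymptotically normal if and only if $\sigma\to\infty$.*

*Proof.* By Chebyshev's inequality, $|F-\lambda|<2\sigma$ with probability at least $3/4$. This range contains at most $4\sigma+1$ integers, so $F$ has an atom of mass at least $3/(16\sigma+4)$. The distance to a continuous distribution function is at least half of that mass. The second claim follows from this and (2.5). ∎

**Proposition 3.2.** *For $r\ge2$, the constant $c=r^2-r+1$ for simple directed themes in Theorem 2.2 cannot be replaced by a constant smaller than $r$.*

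*Proof.* Take vertices $u_i,v_i,x_i,y_i$ for $i\in\mathbb Z/r\mathbb Z$. The edges $u_j\to v_i$ with $j\ne i$ have probability one. The only other possible edges are
$$u_i\to v_i,\qquad x_i\to v_i,\qquad x_i\to y_i,\qquad u_{i+1}\to y_i .$$
They form a single cycle of nodes. Prescribe exactly one of these edges at each node of the cycle. Two graphs remain, and the number $F$ of common targets of $u_1,\dots,u_r$ equals $r$ in one and $0$ in the other.

Choose the $p_e$ so that $\mathbb P(F=r)=p$. Then $\lambda=rp$, and the bound of Theorem 2.2 at $x=r$ implies $p\le(ep)^{r/c}$. Letting $p\to0$ forces $c\ge r$. ∎

In particular, the bound for independent edges can fail after conditioning on the degrees.

**Proposition 3.3.** *For every $q\ge1$, there is a degree-constrained model in which the number of triangles through a given vertex equals $0$ or $q$, each with probability $1/2$.*

*Proof.* Join $u$ to $x_1,\dots,x_{2q}$ with probability one. Give probability $1/2$ to the edges of the cycle
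$$x_1\,x_2\,y_1\,z_1\,x_3\,x_4\,y_2\,z_2\cdots x_{2q-1}\,x_{2q}\,y_q\,z_q ,$$
and prescribe exactly one of these edges at each of its vertices. One of the two perfect matchings of the cycle creates $q$ triangles through $u$, and the other creates none. ∎

Theorems 2.2 and 2.4 thus fail for extensions by two adjacent vertices. In this generality, it matters that a theme extends its subpattern by a single vertex.

## 4. Illustration of the procedure

### 4.1. Regular graphs

In a uniform $d$-regular graph, the number of common neighbours of two vertices is simple with $r=2$, so $c=7$. By symmetry its mean is $\lambda=d(d-1)/(n-1)$. For all feasible $n$ and $d\ge2$ and all $x\ge\lambda$, some pair has at least $x$ common neighbours with probability at most $\binom n2e^{-\varphi(x,\lambda)/7}$. No simulation is needed here.

### 4.2. A pair of regulators

Birmelé reports a theme of order $38$ for two regulators in the Yeast network. As a purely numerical example, suppose that such a pair has $38$ common targets, and that $s=20$ rewired graphs give it a total of $F^*=100$. Then $L\approx39.4$ and $c=3$. Proposition 2.1 certifies a $p$-value below $3\cdot10^{-5}$ for that pair. The usual Monte Carlo test cannot report less than $1/21$ from the same graphs.

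## 5. Conclusion

We have shown that local motifs can be tested under any independent-edge model conditioned on its degrees. Theme orders always have Poisson-type tails, and they are approximately normal exactly when their variance is large. The reason is that two samples can exchange edges along independent circuits, each of which has a bounded effect near any given vertex.

Several questions remain. The optimal constant for simple directed themes lies between $r$ and $r^2-r+1$. The constant $K$ is far too large for numerical use, so Theorem 2.4 justifies the $Z$-score only asymptotically, whereas Theorem 2.2 and Proposition 2.1 apply at any size. Finally, our proof does not cover null models that also fix the number of mutual edges at each vertex.

## Appendix A. The exchange theorem

### A.1. Euler tours and layers of cycles

A *layering* of a graph is a sequence $(\mathcal L_1,\mathcal L_2,\dots)$ of nonempty families of simple cycles such that:

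- (a) the cycles partition the edges;
- (b) the cycles of one layer are node-disjoint;
- (c) each cycle of $\mathcal L_{t+1}$ shares a node with a cycle of $\mathcal L_t$.

In a directed graph, the cycles must be directed. A *stacking* of a directed graph is a linear order on the outgoing edges at each node. The first edge in this order is called the *top* edge.

The following lemma is the correspondence of Cartier and Foata (1969), in the cycle-popping form of Wilson (1996).

**Lemma A.1.** *In a directed graph where every node has equal in- and out-degree, layerings are in bijection with stackings. Under this bijection, $\mathcal L_1$ is the family of cycles formed by top edges.*

*Proof.* Given a layering, stack the outgoing edges at each node in the order of their layers. The cycles of $\mathcal L_1$ then consist of top edges.

Conversely, let $Z$ be a cycle of top edges. Among the cycles of the layering that share an edge with $Z$, choose $C$ in the earliest layer. If $xy$ is a common edge of $Z$ and $C$, the top edge at $y$ belongs to a cycle through $y$ whose layer is no later than that of $C$. By minimality and (b), that cycle is $C$. Going around $Z$ shows that $Z=C$. So $C$ comes first at each of its nodes, and (c) gives $C\in\mathcal L_1$. Removing $\mathcal L_1$ and iterating shows that the stacking determines the layering.

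Now take any stacking of a graph with at least one edge. The head of each top edge has an outgoing edge, so the top edges contain a cycle. Distinct cycles of top edges are node-disjoint. Remove all of them to form $\mathcal L_1$. The in- and out-degrees remain equal, so we can iterate. Property (c) holds because a cycle of $\mathcal L_{t+1}$ avoiding all nodes of $\mathcal L_t$ would have been removed at step $t$. This layering gives back the initial stacking. ∎

**Lemma A.2.** *Let $\Gamma$ be a connected undirected graph with even degrees and at least one edge, and let $o$ be a node. The Euler tours of $\Gamma$ starting at $o$ are in bijection with the following data: a layering of $\Gamma$ whose first layer is a single cycle through $o$, together with an arbitrary direction for each cycle. The tour traverses each edge in the direction of its cycle.*

*Proof.* A tour orients $\Gamma$ with equal in- and out-degrees. It also defines a stacking, by listing the outgoing edges at each node from the last used to the first used.

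Fix the orientation. We use the classical bijection of van Aardenne-Ehrenfest and de Bruijn (1951; see also Stanley, 1999, proof of Theorem 5.6.2). It states that each stacking arises from at most one tour, and that it arises exactly when the top edges of the nodes other than $o$ contain no cycle. By Lemma A.1, this condition says that $\mathcal L_1$ is a single cycle through $o$.

Finally, neither this condition nor (a)–(c) involves the directions of the cycles. Every choice of directions gives an orientation with equal in- and out-degrees. ∎

### A.2. Proof of Theorem 2.1

Let $G$ and $G'$ be independent with law $\mu$. Condition on $I=G\cap G'$ and on $S=G\triangle G'$. Colour the edges of $G\setminus G'$ red and those of $G'\setminus G$ blue. The colouring is *balanced*: each node has as many red as blue edges. Every balanced colouring of $S$ gives two graphs with the prescribed degrees. By (2.1), the product $\mu(G)\mu(G')$ depends only on $I$ and $S$. The colouring is therefore uniform among the balanced ones.

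**Step 1: random trails.** Fix an order on the nodes, and let $o$ be the first node with an unused edge of $S$. Starting from $o$, walk along unused edges, red at odd steps and blue at even steps. Choose each edge uniformly among those available. Stop at the first return to $o$ at an even time. Repeat the procedure until $S$ is exhausted.

We check that the walk is never stuck, and compute its probability. At the start of a trail, the unused edges are balanced. Let $j_x$ be the number of unused edges of each colour at $x$ at that moment.

- At the $i$-th visit to a node $x\ne o$, the walk has $j_x-i+1\ge1$ choices, whichever colour it arrived by.
- At $o$, it has $j_o$ choices for the first step. Every intermediate visit to $o$ arrives by a red edge and leaves by a blue one. The $i$-th such visit offers $j_o-i+1\ge1$ choices.

So the trail closes, and the unused edges are again balanced. The numbers $j_x$ and the numbers of visits are determined by the edge sets of this trail and of the earlier ones.

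The sequence of trails $W_1,\dots,W_q$ determines the colouring, since the red edges are those used at odd steps. Because the colouring is uniform, the probability of any possible sequence **depends only on the edge sets of its trails**.

**Step 2: lifting.** Lift $W_i$ by replacing the node $x$ visited at time $t$ with the pair $(x,t\bmod2)$. The lifted trail is an Euler tour of an undirected graph $\Gamma_i$, starting from $(o_i,0)$. This node has degree $2$ in $\Gamma_i$.

Every Euler tour of $\Gamma_i$ from $(o_i,0)$ projects to a closed trail with the same edge set as $W_i$. That trail returns to $o_i$ at an even time only at its end. Colouring its odd steps red and its even steps blue is balanced. Hence every choice of Euler tours of $\Gamma_1,\dots,\Gamma_q$ corresponds to a possible outcome of Step 1, and all these outcomes have the same probability. Given $\Gamma_1,\dots,\Gamma_q$, the lifted trails are thus independent uniform Euler tours.

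**Step 3: circuits.** Apply Lemma A.2 to each tour, and condition also on the resulting undirected layerings. The directions of all the cycles are then independent and uniform.

An edge is red exactly when it is traversed from a node $(x,0)$ to a node $(y,1)$. The colours therefore alternate along each cycle, and reversing a cycle exchanges its two colour classes. Let $C_1,\dots,C_m$ be the projections of the cycles, and name the two colour classes of each $C_i^+$ and $C_i^-$ by a fixed rule that ignores the colours. These sets partition $S$.

Each visit of a cycle to $(x,0)$ or $(x,1)$ contributes one edge of each half at $x$. As the cycle is simple, the two halves have the same degree at $x$, and this degree is at most $2$. If $H$ is bipartite, a trail visits $x$ at times of one parity only, so the degree is at most $1$. Each $C_i$ is thus a circuit.

Define $\varepsilon_i$ by requiring that $C_i^{\varepsilon_i}$ be the red half. Given $\mathcal D=(I;C_1,\dots,C_m)$, these signs are independent and uniform, and $G$ and $G'$ have the stated form. ∎

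## Appendix B. Normal approximation

We show that $|\mathbb E e^{zF}|$ does not vanish near $0$, and that it decreases as $z$ moves away from the real axis. Deriving limit theorems from the absence of zeros is a classical method; see Heilmann and Lieb (1972) and Lebowitz et al. (2016). Michelen and Sahasrabudhe (2019) deduce an approximate form of this monotonicity from a zero-free disc, at the cost of a logarithmic factor. Theorem 2.1 provides it exactly.

### B.1. Weakly interacting signs

For $T\subset\{1,\dots,m\}$, write $\chi_T=\prod_{i\in T}\varepsilon_i$, where the $\varepsilon_i$ are independent uniform signs. The first half of the next proof is a standard high-temperature induction (see Barvinok, 2016).

**Lemma B.1.** *Let $\mathcal T$ be a family of nonempty subsets of $\{1,\dots,m\}$ and let $b\ge1$. Suppose that each index lies in at most $b$ members of $\mathcal T$, and that the union of these members has at most $b$ elements. For $w\in\mathbb C^{\mathcal T}$, put*
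$$Y(w)=\mathbb E\exp\Big(\sum_{T\in\mathcal T}w_T\chi_T\Big).$$
*If $\|w\|_\infty\le1/(3200\,b^4)$, then $Y(w)\ne0$, and the Hessian $B(w)$ of $\log Y$ satisfies $\operatorname{Re}\big(q^{\top}B(w)q\big)\ge0$ for every real vector $q$.*

*Proof.* Put $\rho=1/(10b^2)$ and first suppose only that $\|w\|_\infty\le\rho$. For a partial assignment $\eta$ of the signs, let $Y_\eta$ be the sum of $\exp(\sum_T w_T\chi_T)$ over all its completions. Let $\langle h\rangle_\eta$ be the corresponding complex weighted average of a function $h$. We prove three statements by induction on the number of unassigned signs:

1. $Y_\eta\ne0$.
2. For each unassigned $i$, the ratio $R=Y_{\eta,\varepsilon_i=1}/Y_{\eta,\varepsilon_i=-1}$ satisfies $|R-1|\le1/(2b)$.
3. $|\langle h\rangle_\eta|\le2\max|h|$ whenever $h$ depends on at most $b$ signs.

They are trivial when all signs are assigned. Otherwise,
$$R=\Big\langle\exp\Big(2\sum_{T\ni i}w_T\chi_{T\setminus\{i\}}\Big)\Big\rangle_{\eta,\varepsilon_i=-1}.$$
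Statement 3 for the larger assignment gives $|R-1|\le2(e^{2b\rho}-1)\le1/(2b)$. This proves statements 2 and 1. It also gives
$$|Y_{\eta,\varepsilon_i=1}|+|Y_{\eta,\varepsilon_i=-1}|=\frac{1+|R|}{|1+R|}\,|Y_\eta|\le\Big(1+\frac2{3b}\Big)|Y_\eta|.$$
Apply this bound successively to the unassigned signs on which $h$ depends. Since $(1+2/(3b))^b\le e^{2/3}<2$, statement 3 follows.

Thus $\log Y$ is analytic on the polydisc of radius $\rho$, and its partial derivatives $\langle\chi_T\rangle$ are bounded by $2$ there. Fix $T$ and a vector $y$ with $\|y\|_\infty\le1$. Cauchy's estimate in the direction $y$ gives
$$|(B(w)y)_T|\le4/\rho\qquad\text{for }\|w\|_\infty\le\rho/2 .$$
Now let $\|w\|_\infty\le\rho^2/32=1/(3200\,b^4)$. The function $t\mapsto\big((B(tw)-B(0))y\big)_T$ is analytic for $|t|\le16/\rho$, is bounded by $8/\rho$, and vanishes at $0$. By Schwarz's lemma, its modulus at $t=1$ is at most $1/2$.

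The $\chi_T$ are centred and orthonormal, so $B(0)$ is the identity. Every row of the symmetric matrix $B(w)-B(0)$ therefore has absolute sum at most $1/2$. This gives $\operatorname{Re}(q^\top B(w)q)\ge\|q\|_2^2/2$. ∎

### B.2. Proof of Theorem 2.4

Put $M(z)=\mathbb E e^{zF}$ and take $z=\alpha+i\theta$ with $|z|<1/K$. Since $G$ and $G'$ are independent,
$$|M(z)|^2=\mathbb E\,\psi_{\mathcal D}(\alpha,\theta),\qquad\text{where}\quad\psi_{\mathcal D}(\alpha,\theta)=\mathbb E\big[e^{zF(G)+\bar zF(G')}\mid\mathcal D\big].\tag{B.1}$$

Fix $\mathcal D$. The term $f_v(G)$ depends only on the signs indexed by $A_v=\{i:C_i\cap J_v\ne\emptyset\}$. Each $A_v$ has at most $r$ elements, and each index lies in at most $\ell$ of these sets. Let $\mathcal T$ be the family of nonempty subsets of the sets $A_v$. It satisfies the hypothesis of Lemma B.1 with $b=\ell\,2^{r-1}$, because $r\le2^{r-1}$.

Expand $F(G)$ in the functions $\chi_T$. Since $G'$ is obtained by reversing all signs,
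$$F(G)=\gamma_\emptyset+\sum_{T\in\mathcal T}\gamma_T\chi_T,\qquad F(G')=\gamma_\emptyset+\sum_{T\in\mathcal T}(-1)^{|T|}\gamma_T\chi_T .$$
Each $\gamma_T$ with $T\in\mathcal T$ is a sum of at most $\ell$ nonconstant coefficients of $[0,1]$-valued functions, so $|\gamma_T|\le\ell/2$. It follows that $\psi_{\mathcal D}=e^{2\alpha\gamma_\emptyset}Y(w)$, where
$$w_T=2\alpha\gamma_T\quad\text{for }|T|\text{ even},\qquad w_T=2i\theta\gamma_T\quad\text{for }|T|\text{ odd}.$$
We have $\|w\|_\infty\le\ell/K=1/(3200\,b^4)$, so Lemma B.1 applies.

The substitution $\varepsilon\mapsto-\varepsilon$ shows that $\psi_{\mathcal D}$ is real and even in $\theta$. It does not vanish and is positive at $\theta=0$, so it is positive. Let $q_T=2\gamma_T$ for $|T|$ odd and $q_T=0$ otherwise. Then
$$\partial_\theta^2\log\psi_{\mathcal D}=-q^\top B(w)q\le0 .$$
An even concave function is nonincreasing to the right of $0$. Hence $\psi_{\mathcal D}$ is nonincreasing in $\theta\ge0$.

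By (B.1), $|M(\alpha+i\theta)|^2$ is also positive and nonincreasing in $\theta\ge0$ within the disc $|z|<1/K$. So $\Lambda=\log M$ is analytic in this disc, and
$$\operatorname{Im}\Lambda'(z)=-\partial_\theta\operatorname{Re}\Lambda(z)\ge0\qquad\text{when }\operatorname{Im}z\ge0 .$$

We finish with the coefficient bound of Rogosinski (1932) for such functions. We have $\Lambda'(z)=\sum_{j\ge0}\kappa_{j+1}z^j/j!$ with real coefficients. For $0<\tau<1/K$ and $j\ge1$,
$$\frac{\kappa_{j+1}\tau^j}{j!}=\frac2\pi\int_0^\pi\operatorname{Im}\Lambda'(\tau e^{i\phi})\,\sin(j\phi)\,d\phi .$$
On $[0,\pi]$ we have $|\sin j\phi|\le j\sin\phi$. Comparing with the case $j=1$ gives
$$\frac{|\kappa_{j+1}|\,\tau^j}{j!}\le j\,\sigma^2\tau .$$
Letting $\tau\to1/K$ proves (2.4).

It remains to apply the following result (Saulis and Statulevičius, 1991, Lemma 2.3 and Corollary 2.1). There is an absolute constant $C_0$ with this property. If $Z$ is centred, has variance one, and its cumulants satisfy $|\kappa_j(Z)|\le j!/\Delta^{j-2}$ for all $j\ge3$, then
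$$\sup_x|\mathbb P(Z\le x)-\Phi(x)|\le C_0/\Delta .$$
If in addition $\Delta\ge C_0$, then for $0\le x\le\Delta/C_0$,
$$\Big|\log\frac{\mathbb P(Z\ge x)}{1-\Phi(x)}\Big|\le\frac{C_0(1+x^3)}{\Delta}.$$
By (2.4), the hypothesis holds with $\Delta=\sigma/K$. This proves (2.5) and (2.6). ∎
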